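\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Root-$n$ Inference for Regression on Arbitrary Subgraph Frequencies down to the Weak Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for the projection parameter of a linear regression whose covariates include latent local subgraph frequencies of a sparse graphon. Once a subgraph contains a cycle, the central limit theorem of Li, Chakraborty and Lunde requires the average degree to grow polynomially in $n$. For graphons of finite but unknown rank, we construct an estimator that attains their Gaussian limit for every collection of subgraphs whenever the average degree diverges, however slowly.

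At bounded degree, for finite-rank graphons bounded away from zero, we identify the exact threshold. Confidence intervals of length $O_P(n^{-1/2})$ exist above the degree at which the latent positions become weakly recoverable. For cycles and cliques, this rate is unattainable below it. The threshold never exceeds the Kesten--Stigum bound, and it is zero for almost every block model. For graphons of arbitrary rank, we lower the degree required for general $r$-vertex subgraphs from $n^{1-2/(2r-1)}$ to $n^{1-2/r}$.
\end{abstract}

\section{Introduction}
When the units of a regression are linked by a network, their positions in the network are natural predictors. A common way to describe a position is to count the triangles, cliques or other small subgraphs that contain the node. Under a graphon model these counts are noisy measurements of latent frequencies, and the noise biases least squares.

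Li, Chakraborty and Lunde \cite{LCL} treat this problem without assuming a correct linear model. Their target $\beta^*$ is the coefficient of the population projection of the response on conventional covariates and latent subgraph frequencies. Their Theorem 3.4 shows that a bias-corrected estimator is asymptotically normal at rate $n^{1/2}$, provided the average degree $\lambda_n$ is large enough. A triangle requires $\lambda_n=\omega(n^{1/3})$ and a four-clique requires $\lambda_n=\omega(n^{5/7})$. Some such restriction is unavoidable for an estimator that counts the subgraph itself. For instance, when $\lambda_n=o(n^{1/3})$ the network typically contains no four-clique.

We show that under a generalized random dot product graph, the finite-rank model also studied in \cite{LCL}, the subgraph need not appear at all. It suffices to have node scores that are slightly correlated with the latent positions. These scores serve as instruments, and they allow every subgraph frequency to be computed from weighted counts of stars. We also show that such scores are necessary. Table \ref{tab} compares the resulting conditions.

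\begin{table}[ht]
\centering\small
\caption{Average Degree Sufficient for Root-$n$ Inference on $\beta^*$}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Covariate & Li et al.\ \cite{LCL} & This paper, any rank & This paper, finite rank\\
\hline
Tree & $\omega(1)$ & any positive constant & any positive constant\\
$r$-cycle & $\omega(n^{1/r})$ & order $n^{1/r}$ & above $\lambda_*$ (sharp)\\
$r$-clique, $r\ge4$ & $\omega(n^{1-2/(2r-1)})$ & order $n^{1-2/r}$ & above $\lambda_*$ (sharp)\\
Other, $r$ vertices & $\omega(n^{1-2/(2r-1)})$ & order $n^{1-2/r}$ or less & above $\lambda_*$\\
\hline
\end{tabular}

\smallskip
The constant $\lambda_*$ is given in Definition \ref{def:threshold}. Entries involving it assume a graphon bounded away from zero.
\end{table}

\subsection{Related Work}
Regression with a noisy network is studied by Le and Li \cite{LeLi} for spectral subspaces and by Cai \cite{Cai} for centrality measures. More recently, Li and Lunde \cite{LL} consider network-derived covariates when the sampled nodes form a vanishing fraction of the network. Zhang, Ye and Huang \cite{ZYH} obtain asymptotic normality in a latent space model when $\lambda_n=\omega(n^{1/2})$. We know of no earlier root-$n$ guarantee for cyclic subgraph covariates at subpolynomial degree.

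Bickel, Chen and Levina \cite{BCL} develop the asymptotics of subgraph frequencies and fit block models from acyclic counts. The closest precedent for our estimator is the work of Abbe, Li and Sly \cite{ALS}. They split the edges, compute non-backtracking eigenvectors on one part, and count weighted stars on the other. We take this design from them. They prove consistency of a graphon estimate above the Kesten--Stigum bound, assuming constant expected degree and simple eigenvalues. We combine star counts with the Nystr\"om identity \cite{WS}, in the spirit of spectral learning for latent variable models \cite{HKZ}. The identity is exact for arbitrary instruments, so first-stage errors cause no first-order bias.

Weak recovery has mostly been studied for block models. Its threshold equals the Kesten--Stigum bound \cite{KS} for two symmetric blocks \cite{MNS,BLM}, and it can be smaller when there are many blocks \cite{AS,BMNN}. Our proofs also borrow the validation of candidate vectors on held-out edges \cite{HS}, the cumulant method for subgraph counts \cite{Janson,LP}, the standard concentration argument for log partition functions, and the Fourier analysis of influences under noise \cite{OD}.

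\subsection{Our Contribution and Organization}
Theorem \ref{thm:main} contains Theorem 3.4 of \cite{LCL} and weakens its sparsity conditions under the same assumptions. At finite rank, it removes polynomial growth of the degree for all subgraphs. Theorem \ref{thm:sharp} shows that the remaining condition is sharp, so that root-$n$ inference and weak recovery have the same threshold.

Section \ref{sec:setup} introduces the model, and Section \ref{sec:main} gives the estimators and the two theorems. Section \ref{sec:locate} bounds and evaluates the threshold. All proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}
\subsection{Projection Parameters for Subgraph Covariates}
We adopt the sampling model of \cite{LCL}.

\begin{assumption}[Sparse Graphon Regression Model]\label{as:model}
The triples $(Y_i,X_i,\xi_i)$, $i\ge1$, are i.i.d., $\xi_i$ is uniform on $[0,1]$, and $E(Y^4)+E\|X\|^4<\infty$. Given the triples, the entries $A_{ij}=A_{ji}$, $i<j\le n$, are independent Bernoulli variables with means $\rho_nw(\xi_i,\xi_j)$, and $A_{ii}=0$. Here $\rho_n\to0$, and $w$ is symmetric with $0\le w\le C$ and $\int w=1$.
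\end{assumption}

The data are $(Y_i,X_i)_{i\le n}$ and $A$. Both $w$ and $\rho_n$ are unknown, and $\lambda_n=n\rho_n$. We write $K$ for a constant that may change between lines. ``With high probability'' means with probability tending to one.

A \emph{pattern} $H$ is a graph with $v=v(H)$ vertices and $e=e(H)$ edges, with a weight function $f_a$ at each vertex $a$. Its density is
\[
t(H)=E\Big\{\prod_{a=1}^v f_a(X_a,Y_a)\prod_{ab\in\mathcal E(H)}w(\xi_a,\xi_b)\Big\}.
\]
Let $t(H,o;x)$ be the same expectation conditional on $\xi_o=x$. Unless stated otherwise, weights are monomials, and the \emph{order} of $H$ is the sum of their degrees.

Fix unweighted graphs $\mathcal R_1,\dots,\mathcal R_d$, each with at least one edge. The covariate $Z_j$ is the average of $t(\mathcal R_j,o;\xi)$ over a fixed nonempty set of roots $o$. This covers both the unrooted and the rooted frequencies of \cite{LCL}. With $L=(X,Z)$, the target is
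\[
\beta^*=\Lambda^{-1}\gamma,\qquad \Lambda=E(LL^\T),\qquad\gamma=E(YL).
\]
We assume throughout that $\Lambda$ is invertible. Each entry of $\Lambda$ and $\gamma$ is a linear combination of densities of patterns of order at most two. For example, $E(Z_jZ_k)$ involves $\mathcal R_j$ and $\mathcal R_k$ joined at one vertex. Any estimator of pattern densities therefore yields a plug-in estimator of $\beta^*$.

Our benchmark is an oracle that observes the matrix $W=(w(\xi_i,\xi_j))_{i,j\le n}$. Put $\bar w=n^{-2}\one^\T W\one$ and
\begin{equation}\label{eq:oracle}
t_n(H)=n^{-v}\sum_{i_1,\dots,i_v}\ \prod_af_a(X_{i_a},Y_{i_a})\prod_{ab\in\mathcal E(H)}\frac{W_{i_ai_b}}{\bar w}.
\end{equation}
Let $\beta_n$ be the corresponding plug-in estimator. Before division by $\bar w$, the sums \eqref{eq:oracle} are V-statistics. For orders at most two they are jointly asymptotically normal, with covariances
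\[
\sum_{o\in H,\ o'\in H'}\{t(H\vee_{o,o'}H')-t(H)t(H')\},
\]
where $\vee_{o,o'}$ identifies $o$ with $o'$ and multiplies their weights. By the delta method,
\begin{equation}\label{eq:U}
U_n:=n^{1/2}(\beta_n-\beta^*)\to N(0,\Sigma_\beta)\quad\text{in distribution}.
\end{equation}
This $\Sigma_\beta$ is the covariance in Theorem 3.4 of \cite{LCL}. It is a rational function of densities of patterns of order at most four.

\subsection{Finite Rank and Weak Recovery}
Let $T$ be the integral operator with kernel $w$. We say that $w$ has rank $D$ if
\[
w(x,y)=\sum_{k=1}^D\mu_k\phi_k(x)\phi_k(y)\quad\text{almost everywhere},\qquad\mu_1\ge|\mu_2|\ge\dots\ge|\mu_D|>0,
\]
with $\phi_1,\dots,\phi_D$ orthonormal. Eigenvalues may be negative or repeated. The functions $\phi_k=T\phi_k/\mu_k$ are bounded, and we use the expansion to define $w$ on the diagonal. Thus $W=\Phi\,\mathrm{diag}(\mu)\Phi^\T$, where $\Phi_{ik}=\phi_k(\xi_i)$. Let $\mathcal V$ be the span of the $\phi_k$. For $g\in\mathbb R^n$ and $u\in\mathcal V$, write $\langle g,u\rangle_n=n^{-1}\sum_ig_iu(\xi_i)$.

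\begin{definition}[Weak Recovery Threshold]\label{def:threshold}
For $\rho_n=\lambda/n$, let $r_n(u,\lambda)=\sup_gE|\langle g,u\rangle_n|$, where $g$ ranges over functions of the data with values in $[-1,1]^n$. Define
\[
\lambda_*=\inf\big\{\lambda>0:\ \liminf_nr_n(u,\lambda)>0\text{ for every nonzero }u\in\mathcal V\big\}.
\]
\end{definition}

Allowing randomized $g$ does not change $r_n$. Since edges can be deleted at random, $r_n$ is nondecreasing in $\lambda$. The threshold does not depend on the subgraphs, and it is always finite by Proposition \ref{prop:locate}.

\section{Main Results}\label{sec:main}
\subsection{Estimation from Subgraph Counts and Star Counts}
The \emph{count estimator} replaces $W/\bar w$ in \eqref{eq:oracle} by $n^2A/(\one^\T A\one)$ and sums over distinct indices. Up to factors $1+O(n^{-1})$ in the counts, its plug-in is the bias-corrected estimator of \cite{LCL}.

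For the \emph{star estimator}, fix $\eps\in(0,1/2)$. Assign each edge independently to one of three graphs $A^{(1)},A^{(2)},A^{(3)}$, with probabilities $1-2\eps,\eps,\eps$. From the nodal data and the first two graphs, we construct a matrix $G$ with $n$ rows $G_i^\T$ and entries in $[-1,1]$. We need only the following property.

\begin{condition}[Relevant Instruments]\label{cond}
For some $c>0$, with high probability $G$ has $D$ columns and the smallest singular value satisfies $\smin(n^{-1}G^\T\Phi)\ge c$.
\end{condition}

When $G^\T\Phi$ is invertible, substitution gives $W=WG(G^\T WG)^{-1}G^\T W$. Equivalently,
\begin{equation}\label{eq:nystrom}
\frac{W_{ij}}{\bar w}=\psi_i^\T M_G^{-1}\psi_j,\qquad\psi_i=\frac1{n\bar w}\sum_jW_{ij}G_j,\qquad M_G=\frac{G^\T WG}{\one^\T W\one}.
\end{equation}
The sum \eqref{eq:oracle} then factorizes over the vertices of $H$ into the tensors $n^{-1}\sum_if(X_i,Y_i)\psi_i^{\otimes k}$. These can be estimated from stars. With $B=A^{(3)}$ and $\bar d_B=n^{-1}\one^\T B\one$, let
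\[
\widehat\Theta_k(f)=\frac1{n\bar d_B^{\,k}}\sum_if(X_i,Y_i)\sum_{j_1,\dots,j_k\text{ distinct}}\ \bigotimes_{l=1}^kB_{ij_l}G_{j_l},\qquad\widehat M=\frac{G^\T BG}{\one^\T B\one}.
\]
Give the two ends of each edge $ab$ of $H$ indices $z_{ab},z_{ba}$ that range over the columns of $G$. The star estimator of $t(H)$ is
\begin{equation}\label{eq:star}
\widehat t(H)=\sum_z\ \prod_a\widehat\Theta_{\deg(a)}(f_a)\big[(z_{ab})_{b:\,ab\in\mathcal E(H)}\big]\prod_{ab\in\mathcal E(H)}\widehat M^{-1}[z_{ab},z_{ba}].
\end{equation}
We use two constructions of $G$. Neither requires knowledge of $D$.

\paragraph{Spectral instruments.} Let $\bar d$ be the average degree of $A^{(1)}$, and delete the edges at nodes of degree above $\bar d^{3/2}$. Collect as columns the eigenvectors whose eigenvalues exceed $\bar d^{7/8}$ in modulus, scaled to length $n^{1/2}$. Project each row onto the unit ball.

\paragraph{Searched instruments.} A \emph{working model} $\nu$ consists of a finite label set, a symmetric matrix $(b_{zz'})$ of positive rationals, rational scores $s(z)\in[-1,1]$, and label probabilities $p(z\mid X,Y)$. The last are rational-valued step functions built from finitely many rational rectangles. Fix an enumeration of these countably many models. Each defines a distribution on labelings,
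\begin{equation}\label{eq:working}
\pi_\nu(z)\propto\prod_ip(z_i\mid X_i,Y_i)\prod_{i<j}b_{z_iz_j}^{A^{(1)}_{ij}}e^{-b_{z_iz_j}/n}.
\end{equation}
For $1\le j\le\log n$, draw $\lceil e^{n/j}\rceil$ independent labelings from each of the first $\lfloor\log n\rfloor$ models. Let $\mathcal L_j$ be the list of their score vectors $(s(z_i))_{i\le n}$. Let $N$ be the number of edges of $A^{(2)}$. For a matrix $G$ with $k\le n$ columns from $\mathcal L_j$, compute
\begin{equation}\label{eq:criterion}
\smin\{G^\T A^{(2)}G/(2N)\}-9k\delta_j,\qquad\delta_j=\{n/(jN)\}^{1/2}.
\end{equation}
Take the largest $k$ for which \eqref{eq:criterion} can be positive, and maximize it over $j$ and $G$.

\paragraph{Covariance estimators.} Let $\widehat\Sigma$ be the plug-in estimator of $\Sigma_\beta$, using the same estimator of pattern densities as for $\beta^*$. Both estimators of $\beta^*$ have the form $\widehat\beta=\Psi(S)$, where $\Psi$ is rational and $S$ is a vector of weighted subgraph counts. Write $S=\sum_s\zeta_s$, with one term for each labeled copy $s$ of a counted subgraph, and set
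\[
\widehat\Omega=\dot\Psi(S)\,\widehat C_n\,\dot\Psi(S)^\T,\qquad\widehat C_n=n\sum_{s,s'\text{ sharing an edge}}\zeta_s\zeta_{s'}^\T.
\]
Here $\dot\Psi$ is the Jacobian. The matrix $\widehat\Omega$ does not depend on how the counts are normalized. All estimators are set to zero when their definitions fail.

\subsection{Asymptotic Normality and Confidence Intervals}
Let $m$ be the maximum of $e(J)/\{v(J)-1\}$ over subgraphs $J$ of $\mathcal R_1,\dots,\mathcal R_d$ that have an edge.

\begin{theorem}[Root-$n$ Inference for Arbitrary Subgraphs]\label{thm:main}
Grant Assumption \ref{as:model}, and consider any of the following settings.
\begin{enumerate}
\item[(a)] $\liminf_nn\rho_n^m>0$, and $\widehat\beta$ is the count estimator.
\item[(b)] $w$ has finite rank, $\lambda_n\to\infty$, and $\widehat\beta$ is the star estimator with spectral instruments.
\item[(c)] $w$ has finite rank and is bounded away from zero, $\lambda_n\to\lambda\in(\lambda_*,\infty)$, and $\widehat\beta$ is the star estimator with searched instruments and $(1-2\eps)\lambda>\lambda_*$.
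\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(i)] We have $n^{1/2}(\widehat\beta-\beta^*)=U_n+V_n+o_P(1)$, with $U_n$ as in \eqref{eq:U}. Given a $\sigma$-field $\mathcal H_n$ containing the triples, the law of $V_n$ is within $o_P(1)$ of $N(0,\Omega_n)$ in bounded Lipschitz distance. The matrix $\Omega_n$ is $\mathcal H_n$-measurable, and $\|\Omega_n\|\le K_0$ with high probability for a constant $K_0$.
\item[(ii)] In setting (b), and in setting (a) when $n\rho_n^m\to\infty$, we have $\Omega_n\to0$ in probability and
\[
n^{1/2}(\widehat\beta-\beta^*)\to N(0,\Sigma_\beta)\quad\text{in distribution}.
\]
\item[(iii)] We have $\widehat\Sigma\to\Sigma_\beta$ and $\widehat\Omega-\Omega_n\to0$ in probability. If $a^\T\Sigma_\beta a>0$, the interval
\[
a^\T\widehat\beta\ \pm\ \big\{2\log(1/\alpha)\,a^\T(\widehat\Sigma+\widehat\Omega)a/n\big\}^{1/2}
\]
covers $a^\T\beta^*$ with asymptotic probability at least $1-\alpha$.
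\end{enumerate}
\end{theorem}

Forests have $m=1$, an $r$-cycle has $m=r/(r-1)$, and every graph on $r$ vertices has $m\le r/2$. Each case of Theorem 3.4 of \cite{LCL} therefore implies $n\rho_n^m\to\infty$. Setting (b) gives the same limit for any diverging degree, in polynomial time and with no asymptotic cost from splitting the edges.

\begin{remark}
Under (ii), the usual normal quantile gives exact asymptotic coverage. The larger multiplier in (iii), which is $2.45$ at $\alpha=0.05$, allows for dependence between $\Omega_n$ and $U_n$. If a fixed Gaussian limit is wanted, one may add $N\{0,(K_1I-\widehat\Omega)/n\}$ noise to $\widehat\beta$ for some $K_1>K_0$. By (i) and (iii), the limit is then $N(0,\Sigma_\beta+K_1I)$.
\end{remark}

\begin{remark}
In settings (b) and (c), the latent positions $\phi_k(\xi)$ may be included as controls, provided the enlarged second moment matrix is invertible. By the Cayley--Hamilton theorem, the projection onto $\mathcal V$ is a combination of $T,\dots,T^D$ with coefficients rational in $\operatorname{tr}T,\dots,\operatorname{tr}T^D$. The coefficients of $(X,Z)$ thus remain rational functions of pattern densities, now with loops and double edges. Formula \eqref{eq:star} and the proof apply to such patterns without change.
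\end{remark}

\subsection{Sharpness of the Threshold}
We now consider local alternatives of the same rank. Let $\dot w\in\mathcal V\otimes\mathcal V$ be symmetric with $\int\dot w=0$. Let $P_\theta$ be the model with graphon $w+\theta\dot w$ and the same law of the triples, and let $\beta^*(\theta)$ be its projection parameter.

\begin{theorem}[Exact Threshold for Root-$n$ Inference]\label{thm:sharp}
Grant Assumption \ref{as:model}. Let $w$ have finite rank and be bounded away from zero, and let $\lambda_n\to\lambda<\infty$.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_*$, then for every $\dot w$ and $h$, the conclusions of Theorem \ref{thm:main} in setting (c) hold under $P_{h/\sqrt n}$. The target is $\beta^*(h/\sqrt n)$, and $\Sigma_\beta$ and $K_0$ are unchanged.
\item[(b)] If $\lambda<\lambda_*$, there are a nonzero $u\in\mathcal V$ with $\int u=0$ and a subsequence of sample sizes with the following property. For every $v\in\mathcal V$ and $h>0$, taking $\dot w=u\otimes v+v\otimes u$, the total variation distance between the laws of the data under $P_0$ and $P_{h/\sqrt n}$ tends to zero along the subsequence.
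\item[(c)] Let $\lambda<\lambda_*$ and let $X$ contain an intercept. Suppose that $\mathcal R_1$ is a cycle or a clique on at least three vertices, that its coefficient in $\beta^*$ is nonzero, and that the other subgraphs are acyclic. Then there is a direction $\dot w$ such that, for every $K$, some $h$ satisfies
\[
\limsup_n\ \inf_{\widehat\beta}\ \max_{\theta\in\{0,h/\sqrt n\}}P_\theta\big\{n^{1/2}\|\widehat\beta-\beta^*(\theta)\|>K\big\}\ge1/2,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

The idea behind (b) is that a test which detects a perturbation of size $n^{-1/2}$ reveals information about individual nodes. We apply the test to a randomly thinned graph and average over the thinning. If the test has power, the effect of edge $ij$ on this average must be correlated with $u(\xi_i)v(\xi_j)$. This would yield weak recovery of $u$.

\section{Locating the Threshold}\label{sec:locate}
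A \emph{tree function} is a function $x\mapsto t(H,o;x)$, where $H$ is a tree with bounded measurable weights. Examples are the constant function, powers of the degree function $T1$, and $E\{f(X,Y)\mid\xi=x\}$.

\begin{proposition}[Bounds on the Threshold]\label{prop:locate}
Let $w$ have rank $D$.
\begin{enumerate}
\item[(a)] The threshold is at most the Kesten--Stigum bound: $\lambda_*\le\mu_1/\mu_D^2$.
\item[(b)] If $u\in\mathcal V$ has nonzero inner product with some tree function, then $\liminf_nr_n(u,\lambda)>0$ for all $\lambda>0$. If this applies to every nonzero $u$, then $\lambda_*=0$.
\end{enumerate}
\end{proposition}

Both ends of the range $[0,\mu_1/\mu_D^2]$ are attained.

\begin{example}[Almost Every Block Model]
Suppose that the blocks of a stochastic block model have distinct expected degrees. For fixed block proportions, this excludes only a Lebesgue null set of connectivity matrices. Every block-constant function is then a polynomial in $T1$, so $\lambda_*=0$. If the connectivities are positive, Theorem \ref{thm:main} gives root-$n$ intervals for every subgraph covariate at every constant degree, even when the network has no giant component.
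\end{example}

\begin{example}[Two Hidden Groups with Heterogeneous Degrees]\label{ex:two}
Let $\xi$ encode a pair $(x,\sigma)$, where $\sigma$ is a uniform sign independent of $(X,Y,x)$. Let $w=a(x)a(x')(1+b\sigma\sigma')$, where $0<b<1$ and $a$ is nonconstant, has mean one, and lies between two positive constants. Then
\[
\lambda_*=\mu_1/\mu_2^2=1/\{b^2E(a^2)\}.
\]
Without nodal data, the impossibility of recovery below this value is due to \cite{GLM}. We give a short proof for our setting in the Supplement.
\end{example}

\section{Discussion}
At finite rank, the sparsity needed for inference is governed by weak recovery of the latent positions, whether or not the subgraphs occur in the network. Several limitations remain. The search in setting (c) takes exponential time, although Lemma \ref{lem:select} permits any smaller lists that contain relevant instruments. The intervals at bounded degree may be conservative, and we do not treat $\lambda=\lambda_*$.

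Our estimator adapts to the rank, but its guarantee is not uniform across ranks. Some such restriction is necessary, since below the Kesten--Stigum bound a symmetric two-block model is contiguous to an Erd\H{o}s--R\'enyi graph \cite{MNS} and has a different triangle density. For graphons of unrestricted rank, we do not claim that the condition in setting (a) is optimal among all estimators.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

Supplement \ref{S1} proves Theorem \ref{thm:main}, starting with lemmas on weighted counts and on instruments. Supplement \ref{S2} proves Theorem \ref{thm:sharp}. Supplement \ref{S3} proves the results of Section \ref{sec:locate} and does not use Supplement \ref{S2}.

\section{Proof of Theorem \ref{thm:main}}\label{S1}
\subsection{Lemmas for Weighted Counts}
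Norms and uniform integrability of functions on $[n]$ refer to the uniform distribution. For matrices, $\|\cdot\|$ is the operator norm.

\begin{lemma}[Weighted Counts with Independent Edges]\label{lem:counts}
Let $B$ be a graph on $[n]$ with independent edges, each of probability at most $K\rho$. Suppose that $\rho\to0$ and that $\kappa=n\rho^m$ is bounded away from zero. Fix finitely many graphs whose nonempty subgraphs $J$ all satisfy $e(J)\le m\{v(J)-1\}$. Let $S$ collect their counts
\[
n^{-v}\rho^{-e}\sum_{i_1,\dots,i_v\text{ distinct}}\ \prod_af_a(i_a)\prod_{ab}B_{i_ai_b},
\]
with deterministic weights $f_a$, and put $C_n=n\operatorname{cov}(S)$.
\begin{enumerate}
\item[(a)] If the squared weights are uniformly integrable, then $C_n=O(1/\kappa)$ and $\widehat C_n-C_n\to0$ in probability. Moreover, the bounded Lipschitz distance between $n^{1/2}(S-ES)$ and $N(0,C_n)$ tends to zero.
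\item[(b)] If the weights are uniformly integrable, then $S-ES\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ range over all potential copies, with $\zeta_s=0$ when $s$ is absent. An overlap with $c\ge2$ vertices and $e'\ge1$ edges satisfies
\begin{equation}\label{eq:overlapcount}
n^{-c}\rho^{-e'}\le n^{-1}\kappa^{-(c-1)}\le K/(n\kappa).
\end{equation}
Sum $E(\|\zeta_s\|\|\zeta_{s'}\|)$ over pairs with a given type of overlap, applying Cauchy--Schwarz at the shared vertices. The result is at most $Kn^{-c}\rho^{-e'}$ times the product of the $L^2$ norms of the weights of both copies. Edge-disjoint copies are independent, and copies sharing an edge satisfy $E\|\zeta_s\|\,E\|\zeta_{s'}\|\le K\rho\,E(\|\zeta_s\|\|\zeta_{s'}\|)$. Hence $C_n=O(1/\kappa)$ and $E\widehat C_n-C_n=O(\rho)$.

These bounds are multilinear in the weights. Truncating the weights at a large fixed level therefore makes a uniformly small change to $C_n$, to $\widehat C_n$ in $L^1$, and to $n^{1/2}(S-ES)$ in $L^2$. It remains to prove (a) for bounded weights.

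Call an $r$-tuple of copies \emph{linked} if it can be ordered so that each copy after the first shares an edge with an earlier one. Summing over one copy at a time and using \eqref{eq:overlapcount} gives
\[
\sum_{\text{linked}}E\prod_{l=1}^r\|\zeta_{s_l}\|=O(n^{1-r}).
\]
The joint cumulant of an unlinked tuple vanishes. That of a linked tuple is at most $KE\prod_l\|\zeta_{s_l}\|$, since splitting this moment into factors only repeats edge probabilities. The $r$th cumulants of $n^{1/2}S$ are thus $O(n^{1-r/2})$. The method of moments gives normal convergence along every subsequence on which $C_n$ converges. Only linked quadruples contribute to the variance of an entry of $\widehat C_n$, so this variance is $O(n^2n^{-3})$. This proves (a).

For (b), the expected modulus of a count is at most $K\prod_a\|f_a\|_1$. Truncate the weights and apply (a).
\end{proof}

\begin{lemma}[Effect of Edge Splitting]\label{lem:split}
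Let $k\in\{2,3\}$. Given the triples and $(A^{(l)})_{l<k}$, the edges of $A^{(k)}$ are independent with means $\eps\rho_n\widetilde W_{ij}$. The entries of $\widetilde W$ are bounded, and $\|\widetilde W-W\|=o_P(n^{1/2})$.
\end{lemma}

\begin{proof}
Let $A'=\sum_{l<k}A^{(l)}$, and let $p'_{ij}$ be the mean of $A'_{ij}$ given the triples. Distinct pairs are conditionally independent, and $\widetilde W_{ij}=W_{ij}(1-A'_{ij})/(1-p'_{ij})$ for $i\ne j$. Given the triples, the variables $\widetilde W_{ij}-W_{ij}$, $i<j$, are independent and centered, with second and fourth moments $O(\rho_n)$.

Lata{\l}a's inequality \cite{Latala} states that a matrix $\Xi$ with independent centered entries satisfies
\[
E\|\Xi\|\le K\Big\{\max_i\Big(\sum_jE\Xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iE\Xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}E\Xi_{ij}^4\Big)^{1/4}\Big\}.
\]
For each triangular half of $\widetilde W-W$, this bound is $O(n^{1/2}\rho_n^{1/4})$. The diagonal contributes $O(1)$.
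\end{proof}

\subsection{Lemmas for the Instruments}
\begin{lemma}[Spectral Instruments]\label{lem:spectral}
In setting (b), the spectral instruments satisfy Condition \ref{cond}.
\end{lemma}

\begin{proof}
We use the following theorem of \cite{LLV}. Let $A$ have independent edges with probabilities $p_{ij}$, and put $d_0=n\max p_{ij}$. With probability at least $1-n^{-1}$, deleting the edges at any set of at most $10n/d_0$ nodes gives a matrix $A'$ with $\|A'-EA\|\le K(d_0^{1/2}+d_1^{1/2})$, where $d_1$ is the maximal degree of $A'$.

Apply it to $A^{(1)}$ given the triples. Here $d_0\le C\lambda_n$ and $\bar d/\lambda_n\to1-2\eps$ in probability. By Chebyshev's inequality, $O_P(n/\lambda_n^2)$ nodes have degree above $\bar d^{3/2}$. The trimmed matrix is therefore within $O_P(\lambda_n^{3/4})$ of $(1-2\eps)\rho_nW$. Since $n^{-1}\Phi^\T\Phi\to I$, the latter matrix has exactly $D$ nonzero eigenvalues, all of order $\lambda_n$. Thus $D$ eigenvectors are retained with high probability.

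By the Davis--Kahan theorem, the scaled eigenvectors are within $o_P(n^{1/2})$ of $\Phi O_n$ in Frobenius norm, for some orthogonal $O_n$. Projection onto the unit ball is Lipschitz, so
\[
n^{-1}G^\T\Phi=O_n^\T E\{\phi\phi^\T/\max(1,\|\phi\|)\}+o_P(1).
\]
The expectation is positive definite.
\end{proof}

\begin{lemma}[Selection from Lists]\label{lem:select}
Let $w$ have finite rank and $\lambda_n\to\lambda\in(0,\infty)$. Let $\mathcal L_j\subset[-1,1]^n$, $j\le\log n$, be any lists computed from the nodal data, $A^{(1)}$ and independent randomness, with $|\mathcal L_j|\le e^{2n/j}$. Suppose that every nonzero $u\in\mathcal V$ has a constant $c_u>0$ such that, for each fixed $j$,
\begin{equation}\label{eq:list}
\max_{g\in\mathcal L_j}|\langle g,u\rangle_n|\ge c_u\quad\text{with high probability}.
\end{equation}
Then the matrix selected by \eqref{eq:criterion} satisfies Condition \ref{cond}.
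\end{lemma}

\begin{proof}
Condition on the triples, $A^{(1)}$ and the lists, and let $\bar N$ be the conditional mean of $N$. We have $N/\bar N=1+O_P(n^{-1/2})$ and $N/n\to\eps\lambda/2$ in probability. For $g,g'\in\mathcal L_j$, the variable $g^\T A^{(2)}g'/2$ is a sum of independent edge indicators with coefficients in $[-1,1]$. By Bernstein's inequality, it deviates from its mean by more than $(2\bar Nx)^{1/2}+x$ with probability at most $2e^{-x}$.

Take $x=5n/j$ and a union bound over $g,g'$ and $j$. With Lemma \ref{lem:split}, this shows that with high probability
\[
\Big|\frac{g^\T A^{(2)}g'}{2N}-\frac{g^\T Wg'}{\one^\T W\one}\Big|\le9\delta_j\qquad\text{for all }j\le\log n\text{ and }g,g'\in\mathcal L_j.
\]
For $\delta_j\le1$ we used $10^{1/2}+5<9$ and $n^{1/2}\min_j\delta_j\to\infty$. For $\delta_j>1$, both ratios have modulus at most $1+o_P(1)$. On this event, \eqref{eq:criterion} lies between $\smin(M_G)-18k\delta_j$ and $\smin(M_G)$. In particular, it is never positive for $k>D$.

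Cover the unit sphere of $\mathcal V$ by finitely many supremum-norm balls, with centers $u$ and radii $c_u/2$. By \eqref{eq:list}, there is $c>0$, independent of $j$, such that with high probability $\max_{g\in\mathcal L_j}|\langle g,u\rangle_n|\ge c$ for all unit $u$. We can then choose $D$ of the vectors $(\langle g,\phi_k\rangle_n)_{k\le D}$ in turn, each at distance at least $c$ from the span of its predecessors. The resulting $\Gamma=n^{-1}G^\T\Phi$ has bounded entries and $|\det\Gamma|\ge c^D$. Since $M_G=\Gamma\,\mathrm{diag}(\mu)\Gamma^\T/\bar w$, we obtain $\smin(M_G)\ge c'$, with $c'>0$ independent of $j$.

For a sufficiently large fixed $j$, this candidate has criterion at least $c'/2$. The selected matrix therefore has $D$ columns and $\smin(M_G)\ge c'/2$. The same formula for $M_G$ then bounds $\smin(\Gamma)$ from below.
\end{proof}

Let $\mathcal D$ denote the data, and let $\xi'$ be a conditionally independent draw from the law of $(\xi_i)_{i\le n}$ given $\mathcal D$. Put $Q_u=n^{-1}\sum_iu(\xi_i)u(\xi_i')$ and $\mathbf u=(u(\xi_i))_{i\le n}$.

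\begin{lemma}[Posterior Overlap]\label{lem:overlap}
If $\|u\|_\infty,\|v\|_\infty\le1$ and $r_n=r_n(u,\lambda_n)$, then
\[
E(Q_u^2)\ge r_n^4,\qquad n^{-2}E\|E(\mathbf u\mathbf v^\T\mid\mathcal D)\|_F^2=E(Q_uQ_v)\le r_n.
\]
\end{lemma}

\begin{proof}
The identity follows from conditional independence of $\xi$ and $\xi'$. The vector $(u(\xi_i'))_i$ is a randomized statistic, so $E|Q_u|\le r_n$. For any statistic $g\in[-1,1]^n$,
\[
E\langle g,u\rangle_n^2=n^{-2}E\{g^\T E(\mathbf u\mathbf u^\T\mid\mathcal D)g\}\le n^{-1}E\|E(\mathbf u\mathbf u^\T\mid\mathcal D)\|_F\le\{E(Q_u^2)\}^{1/2}.
\]
The first inequality follows by Jensen's inequality.
\end{proof}

Definition \ref{def:threshold} only provides a statistic that depends on the true model and succeeds with positive probability. The next lemma removes both limitations.

\begin{lemma}[Lists from Working Models]\label{lem:lists}
In setting (c), the lists drawn from \eqref{eq:working} satisfy the hypotheses of Lemma \ref{lem:select}.
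\end{lemma}

\begin{proof}
The size bound holds for large $n$. Normalize $\|u\|_\infty=1$. The graph $A^{(1)}$ follows Assumption \ref{as:model} with sparsity $\rho'=(1-2\eps)\rho_n$, and $n\rho'\to\lambda'>\lambda_*$. Hence $c=\liminf_nr_n(u,n\rho')^4>0$. Fix $j$ and put $\tau=1/(2j)$.

Let $P_i$ be the law of $\xi_i$ given $(X_i,Y_i)$. Given the nodal data and $A^{(1)}$, the true posterior is
\[
\pi(dx)\propto\prod_iP_i(dx_i)\prod_{i<l}\{n\rho'w(x_i,x_l)\}^{A^{(1)}_{il}}\{1-\rho'w(x_i,x_l)\}^{1-A^{(1)}_{il}}.
\]
Define
\[
F=\log\int e^{\tau|\sum_iu(x_i)u(\xi_i)|}\,\pi(dx),\qquad F_\nu=\log\sum_ze^{\tau|\sum_is(z_i)u(\xi_i)|}\,\pi_\nu(z).
\]
Jensen's inequality and Lemma \ref{lem:overlap} give $EF\ge\tau nE|Q_u|\ge\tau n\{c-o(1)\}$. Each of $F$ and $F_\nu$ is the logarithm of a ratio of two integrals against a product measure. We compare them in two steps, with constants that do not depend on a small parameter $\eta>0$.

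First, partition the bounded range of $(\phi_1,\dots,\phi_D)$ finely. This gives a labeling $z(x)$ and rational $b$ and $s$ such that, almost everywhere,
\[
|b_{z(x)z(y)}-\lambda'w(x,y)|\le\eta,\qquad|s(z(x))-u(x)|\le\eta.
\]
Replace the graph likelihood by that of \eqref{eq:working}, and replace $u(x_i)$ by $s(z(x_i))$. Because $w$ is bounded away from zero, for large $n$ the logarithm of each integrand changes by at most $K\eta\{n+e(A^{(1)})\}$. Thus $EF$ changes by at most $K\eta n$.

Second, the labels now have priors $p_i$, the conditional laws of $z(\xi_i)$ given $(X_i,Y_i)$. Step functions are dense in $L^2$, so we can choose working priors $\widetilde p_i=p(\cdot\mid X_i,Y_i)$ with $E\|p_i-\widetilde p_i\|_1^2\le\eta^2$. Let $d_i$ be the degree of node $i$ in $A^{(1)}$. Changing $z_i$ changes either integrand by a factor of at most $e^{K(1+d_i)}$. Replacing $p_i$ by $\widetilde p_i$ therefore changes the logarithm of either integral by at most $\|p_i-\widetilde p_i\|_1e^{K(1+d_i)}$. The degrees have bounded exponential moments. By Cauchy--Schwarz, the $n$ replacements change the expectation by at most $K\eta n$.

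For small $\eta$, we have found a fixed model $\nu$ with $EF_\nu\ge0.9\,\tau cn$ for large $n$. To show concentration, write $A^{(1)}_{il}=1(\eta_{il}\le\rho'W_{il})$ with independent uniform $\eta_{il}$. Group the $i$th triple with $(\eta_{il})_{l<i}$. Redrawing this group affects only node $i$ and its edges. Moreover, $F_\nu$ is within $K(1+d_i)$ of the same quantity with node $i$ deleted. The Efron--Stein inequality gives $\operatorname{var}(F_\nu)=O(n)$. With high probability, writing $g=(s(z_i))_i$, we conclude that
\[
e^{0.8\tau cn}\le e^{F_\nu}\le e^{\tau cn/2}+e^{\tau n}\pi_\nu\{|\langle g,u\rangle_n|\ge c/2\}.
\]
The last probability is then at least $e^{-\tau n}$. The chance that all $\lceil e^{2\tau n}\rceil$ draws from $\pi_\nu$ miss this event is at most $\exp(-e^{\tau n})$. Hence \eqref{eq:list} holds with $c_u=c/2$.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
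In setting (a), let $\mathcal H_n$ be generated by the triples. The patterns needed for $\beta^*$ and $\Sigma_\beta$ are obtained by joining copies of the $\mathcal R_j$ and single edges, one vertex at a time. This operation preserves $e(J)\le m\{v(J)-1\}$ for all nonempty subgraphs. We apply Lemma \ref{lem:counts} conditionally, with $B=A$ and $\rho=\rho_n$.

In settings (b) and (c), let $\mathcal H_n$ also contain $A^{(1)},A^{(2)}$ and $G$. Condition \ref{cond} holds by Lemmas \ref{lem:spectral}, \ref{lem:select} and \ref{lem:lists}, and we work on its event. All coordinates of $S$ are weighted star counts, including those in $\widehat M$ and $\bar d_B$. We apply Lemma \ref{lem:counts} conditionally, with $B=A^{(3)}$, $\rho=\eps\rho_n$ and $m=1$.

In every setting, the strong law and the fourth moment assumption verify the integrability hypotheses almost surely. Part (a) of the lemma applies to the weights used in $\widehat\beta$, and part (b) applies to those used in $\widehat\Sigma$.

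Normalize $S$ as in the lemma. Obtain $\bar S$ by replacing $B/\rho$ with $W$ and allowing repeated indices. Then $\Psi(\bar S)=\beta_n$ exactly. This holds by definition in setting (a), and by inserting \eqref{eq:nystrom} into \eqref{eq:oracle} in the other settings. We claim that
\begin{equation}\label{eq:bias}
E(S\mid\mathcal H_n)=\bar S+o_P(n^{-1/2}).
\end{equation}
Repeated indices contribute $O_P(n^{-1})$, which settles setting (a). Apart from this error, a star with center weight $f$ and leaf weights $g^1,\dots,g^k$ has conditional mean
\[
n^{-1}\sum_if(i)\prod_{l=1}^k(n^{-1}\widetilde Wg^l)_i.
\]
The factors in the product are bounded. Replacing $\widetilde W$ by $W$ changes the expression by at most $K\|f\|_2\|\widetilde W-W\|/n$, so Lemma \ref{lem:split} gives \eqref{eq:bias}. If $f$ is only uniformly integrable, truncation shows that the change is $o_P(1)$.

The denominators of $\Psi$ at $\bar S$ are $\bar w$, the determinant of the oracle estimate of $\Lambda$ and, for the star estimator, $\det M_G$. With high probability, $\bar S$ lies in a fixed compact set on which these do not vanish. A Taylor expansion and Lemma \ref{lem:counts}(a) give (i), with
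\[
V_n=\dot\Psi(\bar S)\,n^{1/2}\{S-E(S\mid\mathcal H_n)\},\qquad\Omega_n=\dot\Psi(\bar S)\,C_n\,\dot\Psi(\bar S)^\T.
\]
The bound $C_n=O_P(1/\kappa)$ gives (ii), and $\widehat C_n-C_n\to0$ gives $\widehat\Omega-\Omega_n\to0$. Lemma \ref{lem:counts}(b) gives $\widehat t(H)-t_n(H)\to0$ for the patterns in $\Sigma_\beta$. Since $t_n(H)\to t(H)$ by the law of large numbers for V-statistics, $\widehat\Sigma$ is consistent.

For coverage, every subsequence has a further subsequence on which $(U_n,\Omega_n)$ converges in distribution to some $(U,\Omega)$. Put $\sigma^2=a^\T\Sigma_\beta a$, $\omega^2=a^\T\Omega a$ and $N_1=a^\T U/\sigma$. By (i), the studentized error converges to
\[
(\sigma N_1+\omega N_2)/(\sigma^2+\omega^2)^{1/2},
\]
where $N_2$ is standard normal and independent of $(U,\Omega)$. Its square is at most $N_1^2+N_2^2$. This variable has the $\chi^2_2$ law, whose $1-\alpha$ quantile is $2\log(1/\alpha)$.
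\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{S2}
For small $\theta$, the graphon $w+\theta\dot w$ has range $\mathcal V$ and is bounded away from zero. Let $\ell_\theta$ be the likelihood ratio of $P_\theta$ to $P_0$ for the triples and the graph together, and let $p_{ij}(\theta)$ be the edge probabilities. At bounded average degree and for $|\theta|\le|h|/\sqrt n$,
\begin{equation}\label{eq:chi}
E_0(\ell_\theta^2)=E\prod_{i<j}\Big[1+\frac{\{p_{ij}(\theta)-p_{ij}(0)\}^2}{p_{ij}(0)\{1-p_{ij}(0)\}}\Big]\le e^{Kh^2}.
\end{equation}

\begin{proof}[Proof of (a)]
By \eqref{eq:chi} and Cauchy--Schwarz, Condition \ref{cond} holds under $P_{h/\sqrt n}$ with the same $c$. Identity \eqref{eq:nystrom} holds for the perturbed matrix $W$. The perturbed graphons converge uniformly to $w$, so the H\'ajek projections converge in $L^2$. Hence \eqref{eq:U} holds with centering $\beta^*(h/\sqrt n)$ and the same $\Sigma_\beta$. The rest of the proof of Theorem \ref{thm:main} applies with the same constants.
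\end{proof}

\begin{proof}[Proof of (b)]
Fix $\lambda'\in(\lambda,\lambda_*)$. By Definition \ref{def:threshold}, there are $u\in\mathcal V$ with $\|u\|_\infty=1$ and a subsequence on which $r_n:=r_n(u,\lambda')\to0$. By Proposition \ref{prop:locate}(b), $u$ is orthogonal to all tree functions, including the constant. After rescaling $h$, we may assume $\|v\|_\infty\le1$.

Let $\varphi$ be any test for data of average degree $\lambda_n$, with values in $[0,1]$. From now on, let $A$ have sparsity $\rho'=\lambda'/n$. Retain each edge independently with probability $q_n=\lambda_n/\lambda'$, which is at most some $q<1$ for large $n$. Apply $\varphi$, and let $F$ be its average over the thinning. Then $F$ is a function of the data at degree $\lambda'$, and $E_\theta F$ is the power of $\varphi$ at degree $\lambda_n$. Let $\Delta_{ij}F$ be the change in $F$ when $A_{ij}$ is switched from zero to one. It is also a function of the data.

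Condition on the triples, and write $p_e=p_e(\theta)$. Let $\chi_e$ and $\chi'_e$ be the standardized indicators of edge $e$ before and after thinning. Then
\[
E(\chi'_e\mid A)=c_e\chi_e,\qquad c_e^2=\frac{q_n(1-p_e)}{1-q_np_e}\le q.
\]
Expand $\varphi=\sum_J\varphi_J\prod_{e\in J}\chi_e'$ over edge sets $J$, where $\sum_J\varphi_J^2\le1$. It follows that $F=\sum_J\varphi_J\prod_{e\in J}c_e\chi_e$. By orthonormality,
\[
\sum_ep_e(1-p_e)E_\theta\{(\Delta_eF)^2\mid\text{triples}\}=\sum_J|J|\,\varphi_J^2\prod_{e\in J}c_e^2\le\sup_kkq^k<\infty.
\]
Since $p_e(1-p_e)\ge1/(Kn)$, we obtain $E_\theta\sum_{i\ne j}(\Delta_{ij}F)^2\le Kn$.

For $0\le\theta\le h/\sqrt n$ and any statistic $g\in[-1,1]^n$, Cauchy--Schwarz and \eqref{eq:chi} give $E_\theta|\langle g,u\rangle_n|\le e^{Kh^2}r_n^{1/2}$. Lemma \ref{lem:overlap}, applied under $P_\theta$, then gives
\[
E_\theta\|E_\theta(\mathbf u\mathbf v^\T\mid\mathcal D)\|_F^2\le n^2e^{Kh^2}r_n^{1/2}.
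\]
The conditional mean of $F$ given the triples is multilinear in the edge probabilities. Differentiating it gives the Margulis--Russo formula
\[
\frac{d}{d\theta}E_\theta F=\rho'\sum_{i\ne j}E_\theta\{u(\xi_i)v(\xi_j)\Delta_{ij}F\}.
\]
Condition on $\mathcal D$ and apply Cauchy--Schwarz with the two preceding bounds. The derivative has modulus at most $Kn^{1/2}e^{Kh^2}r_n^{1/4}$. Integration over $\theta$ yields
\[
|E_{h/\sqrt n}F-E_0F|\le Khe^{Kh^2}r_n^{1/4}.
\]
This tends to zero along the subsequence, uniformly over tests $\varphi$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $u$ from (b), and let a dot denote differentiation at $\theta=0$. Deleting an edge of a forest leaves its endpoints in different trees. Since $u$ is orthogonal to all tree functions, $\dot t(\mathcal R_j)=0$ for $j\ge2$.

If $\mathcal R_1$ is an $r$-cycle, take $v=T^{r-1}u$. Then $\dot t(\mathcal R_1)=2r\|T^{r-1}u\|_2^2>0$. If it is an $r$-clique, take $v=u$. Then
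\[
\dot t(\mathcal R_1)=r(r-1)\int I(y)^2\prod_{a<b\le r-2}w(y_a,y_b)\,dy,\qquad I(y)=\int u(x)\prod_{a=1}^{r-2}w(x,y_a)\,dx.
\]
Choose $u_0\in\mathcal V$ with $Tu_0=u$. We have $\int I(y)u_0(y_1)\,dy=\int u^2(T1)^{r-3}>0$. Hence $I$ is nonzero, and again $\dot t(\mathcal R_1)>0$.

The normal equation for the intercept is $E(Y)=\beta^*(\theta)^\T E_\theta(L)$, and $E(Z_j)=t(\mathcal R_j)$. Differentiation gives $(\dot\beta^*)^\T E(L)=-\beta^*_{Z_1}\dot t(\mathcal R_1)\ne0$, so $\dot\beta^*\ne0$. Choose $h>2K/\|\dot\beta^*\|$. For large $n$, the balls of radius $Kn^{-1/2}$ around $\beta^*(0)$ and $\beta^*(h/\sqrt n)$ are disjoint. By (b), along the subsequence, the two error probabilities of any estimator sum to at least $1-o(1)$.
\end{proof}

\section{Proofs for Section \ref{sec:locate}}\label{S3}
Let $[y]_\Upsilon$ denote $y$ clipped to $[-\Upsilon,\Upsilon]$, so that $E|y-[y]_\Upsilon|\le E(y^2)/\Upsilon$.

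\begin{proof}[Proof of Proposition \ref{prop:locate}]
We begin with (b). Suppose that $c=\int t(H,o;x)u(x)\,dx\ne0$. Let $y_i$ be $\lambda^{-e(H)}$ times the weighted number of labeled copies of $H$ with root $o$ at node $i$. Then $E\{y_iu(\xi_i)\}\to c$. The union of two such copies is connected, so $E(y_i^2)=O(1)$. For a large fixed $\Upsilon$, the statistic $g_i=[y_i]_\Upsilon/\Upsilon$ satisfies $\liminf_n|E\langle g,u\rangle_n|\ge|c|/(2\Upsilon)$.

For (a), let $\lambda>\mu_1/\mu_D^2$. Choose $\eps$ so that $\lambda'=(1-2\eps)\lambda$ satisfies $q:=\mu_1/(\lambda'\mu_D^2)<1$. We construct lists satisfying \eqref{eq:list}. They may depend on the true model, as Definition \ref{def:threshold} allows.

Let $b=\max_k\|\phi_k\|_\infty$. Given $j$, choose $\ell\ge1$ with $jq^\ell\le1$. For $k\le D$ and signs $(\sigma_l)_{l\le n/j}$, define
\[
y_i=bj(\lambda'\mu_k)^{-\ell}\sum\sigma_{i_\ell},
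\]
where the sum is over self-avoiding paths $i=i_0,\dots,i_\ell$ in $A^{(1)}$ with $i_\ell\le n/j$. Let $\mathcal L_j$ contain $([y_i]_\Upsilon/\Upsilon)_i$ for all $k$ and all sign vectors. Its size is at most $D2^{n/j}\le e^{2n/j}$ for large $n$.

To exhibit a good member, draw the signs independently given the triples, with means $\phi_k(\xi_l)/b$. Then $E\{y_iu(\xi_i)\}\to\int\phi_ku$. The second moment is the classical computation of \cite{KS}. Pairs of paths whose union contains a cycle contribute $o(1)$. Pairs that share exactly their first $t<\ell$ edges and are otherwise disjoint contribute, in the limit,
\[
(\lambda'\mu_k^2)^{-t}\int T^t(\phi_k^2)\le b^2q^t.
\]
Identical paths contribute at most $b^2jq^\ell$. Thus $\limsup_nE(y_i^2)\le b^2\{1+(1-q)^{-1}\}$, independently of $j$.

For $u$ of unit $L^2$ norm, choose $k$ with $|\int\phi_ku|\ge D^{-1/2}$. A large $\Upsilon$, independent of $j$ and $u$, gives $|E\langle g,u\rangle_n|\ge1/(2\Upsilon D^{1/2})$ for large $n$. Redrawing one node, with its sign and edges, changes only the $y_i$ within distance $\ell$ of it in the old or new graph. The number of such nodes has bounded second moment, so the Efron--Stein inequality gives $\operatorname{var}\langle g,u\rangle_n=O(n^{-1})$. This proves \eqref{eq:list}.

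Lemma \ref{lem:select} now supplies $G$ satisfying Condition \ref{cond}. Summing over its columns gives $Dr_n(u,\lambda)\ge c-o(1)$ for every unit $u$. Hence $\lambda_*\le\lambda$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:two}]
The eigenvalues are $\mu_1=E(a^2)$ and $\mu_2=b\mu_1$, so Proposition \ref{prop:locate}(a) gives the upper bound. Now let $\lambda b^2\mu_1<1$, and condition on all $(X_i,Y_i,x_i)$. Put $p_{ij}=\rho_na(x_i)a(x_j)$ and $\chi_{ij}=(A_{ij}-p_{ij})/(1-p_{ij})$. Relative to independent edges with probabilities $p_{ij}$, the likelihood ratio given the signs is $\prod_{i<j}(1+b\sigma_i\sigma_j\chi_{ij})$.

Multiply by $\sigma_1\sigma_2$ and average over the signs. Only edge sets $J$ whose odd-degree vertices are exactly $1$ and $2$ survive. Each such set is an edge-disjoint union of a path from $1$ to $2$ and some cycles. With $q_e=b^2p_e/(1-p_e)$, Cauchy--Schwarz and orthogonality under the reference law give
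\[
\{E|E(\sigma_1\sigma_2\mid A)|\}^2\le\sum_J\prod_{e\in J}q_e\le\Big(\sum_{\text{paths }1\to2}\ \prod_eq_e\Big)\exp\Big(\sum_{\text{cycles}}\ \prod_eq_e\Big).
\]
Let $q=\lambda b^2\mu_1/(1-K\rho_n)$, which stays below one for large $n$. The path sum has expectation at most $n^{-1}\sum_kq^k$, and the cycle sum has expectation at most $\sum_kq^k$. The right side is therefore $O_P(n^{-1})$.

By bounded convergence, $E\{u(\xi_1)u(\xi_2)\mid\mathcal D\}\to0$ in $L^2$ for $u=a(x)\sigma/\|a\|_\infty$. Exchangeability and Lemma \ref{lem:overlap} give $r_n(u,\lambda)\to0$, so $\lambda_*\ge\lambda$.
\end{proof}

\end{document}
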